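# Almost-Global Generation of Prescribed Phase Patterns on Sparse Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A local coupling rule controls a collective rhythm only if the rhythm is reached, as well as preserved. For the reduced phase model of the Swarm-Inspired Emergent Synchronizer (SIES), Chen et al. proved that one size-independent rule makes the traveling wave locally stable on complete graphs with $N>4$ nodes. We show that a rule of the same class reaches the wave, up to an unavoidable mirror symmetry, from almost every initial state. This holds for every $N\ne4$, and $N=4$ is impossible. It also holds on sparse graphs, of degree $O(\log N)$ for all these $N$ and of bounded degree when $3\mid N$. For general targets on expander graphs we prove almost-global phase locking with a size-independent error bound. For random targets on $d$-regular expanders the error is $O(d^{-1/2})$, and for uniform targets no fixed bounded pairwise rule achieves a better order.

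## 1 Introduction

Networks of oscillators turn pairwise interactions into coordinated rhythms, such as the waves that move the legs of a centipede. Designing such a network raises a basic question: can one local rule steer networks of any size, and of low degree, to a prescribed rhythm from an unprepared state?

Chen, Chen, Gong, Fan and Xu [1] studied this question with SIES, a learned system of signed couplings. Their Theorem 1 concerns a reduced phase model with real weights $e_{ij}=A(\theta_i,\theta_j)$, where the $\theta_i$ are the desired phases. Its proof shows that $A=\cos(\theta_j-\theta_i)+\sin(\theta_j-\theta_i)$ makes the traveling wave locally stable on complete graphs with $N>4$. They leave reachability, sparse graphs and error bounds for random targets open.

Two lines of work bear on these problems. The first designs weights. Menara et al. [2] do so for arbitrary patterns, with local stability guarantees. Khosravi Farsani [3] computes circulant weights that stabilize one mirror pair of twisted states and destabilize all other twisted states. Nonuniform attractors nevertheless occur in those designs, and conditions excluding them are stated there to be missing.

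The second line proves global convergence through energy landscapes. Good expanders with attractive coupling reach in-phase synchrony [4]. Rakoto Endor and Waldspurger [5] and McRae [6] allow signed weights, provided that a certificate matrix has a one-dimensional kernel and a small condition number. With real weights, a traveling wave and its mirror image both lie in that kernel, so these criteria do not apply. Wang and Xia [7, Theorem 3.1] exclude spurious second-order critical points when the cost is positive semidefinite of rank at most two. This covers the landscapes of our complete-graph examples, but deleting edges generally destroys both hypotheses.

We prove a landscape estimate that tolerates symmetric perturbations of arbitrary rank and of a size independent of $N$. This carries almost-global convergence to sparse graphs and to inexact targets.

The weights themselves have earlier origins. Cosine couplings are a classical Hebbian rule [8], and their corrected form below is a real version of the projection rule [9]. Testing the Hessian on directions built from the state is a standard device [4–6].

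## 2 Results

### 2.1 One Rule Reaches Traveling Waves from Almost Every Initial State

Theorem 1 (Methods) uses $A(\theta_i,\theta_j)=g(\theta_i)\cos(\theta_j-\theta_i)$, with any positive gain $g$. The choice $g=2+\cos$ gives $e_{12}\ne e_{21}$ for every $N\ne4$. It therefore meets the asymmetry requirement of [1, Theorem 1], which becomes a special case.

| | Theorem 1 of [1] | Theorem 1 here |
|---|---|---|
| Initial states | near the wave | almost all |
| Network sizes | $N>4$ | all $N\ge2$ except $4$, which is optimal |
| Graphs | complete | include all circulant graphs meeting an explicit expansion bound |
| Degree | $N-1$ | $O(\log N)$, and $O(1)$ if $3\mid N$ |

**Mirror symmetry.** In the rotating frame, every real-weight model commutes with $\varphi\mapsto-\varphi$. A pattern and its mirror image thus have basins of equal volume, and convergence to the pair is the strongest possible conclusion. The evaluation metric of [1] also identifies the two orientations.

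### 2.2 Reachability Extends to General Targets

Theorem 2 treats every target with at least three distinct phases modulo $\pi$. On a sufficiently good expander, almost every trajectory locks to a state whose error is bounded by a residual computed from the target alone. The rule needs only an approximation of one moment of the target. Corollary 1 identifies exactly which targets real weights can generate.

### 2.3 Degree Sets the Accuracy for Random Targets

For independent random target phases, Theorem 3 gives mean squared error $O(1/d)$ on $d$-regular expanders, uniformly in $N$. The plain cosine rule achieves this for the random grid targets used in [1]. For uniform targets, every fixed nonzero bounded pairwise rule has mean squared error $\Omega(1/d)$ on every $d$-regular graph.

## 3 Discussion

In the reduced model, expansion can replace all-to-all coupling without loss of reachability. Some graph condition is necessary for our rule. On a ring lattice whose edges span fewer than $N/4$ positions, all cosine weights are positive and the in-phase state is also stable.

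The results have limitations. The constants are conservative: our bounded-degree example has degree $150{,}000$. Errors are measured in root mean square, and we bound the final decay rate but not the transient time. Graphs are undirected, and asymmetry enters only through node gains. In particular, we do not determine the basin of the specific rule $\cos+\sin$ of [1], or of the full learned operator.

## 4 Methods

### 4.1 Phase Model and Coupling Rule

Let $G$ be a simple undirected graph on $N\ge2$ nodes with degrees $d_i\ge1$. Following the normalization of [1], put $P_{ij}=(d_id_j)^{-1/2}$ on edges and $P_{ij}=0$ otherwise. We study

$$\dot\varphi_i=\omega_0+\sum_jP_{ij}e_{ij}\sin(\varphi_j-\varphi_i),\qquad e_{ij}\in\mathbb R.\tag{1}$$

On the complete graph this is the model of [1, Theorem 1]. A state is *phase-locked* if all $\dot\varphi_i$ are equal.

Products of vectors are entrywise. We write $\langle f\rangle=N^{-1}\sum_if_i$, $\langle f,f'\rangle=\langle f\bar f'\rangle$ and $\|f\|^2=\langle f,f\rangle$. Matrices carry the operator norm. With $u=e^{\mathrm i\theta}$ and $z=e^{\mathrm i\varphi}$, define

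$$\operatorname{err}(z)=\min_{\psi\in\mathbb R}\min\{\|z-e^{\mathrm i\psi}u\|,\ \|z-e^{\mathrm i\psi}\bar u\|\}.$$

At a locked state, the target-aligned order parameter of [1] equals $1-\operatorname{err}^2/2$. The target is *generated almost globally* if it is phase-locked and locally exponentially stable modulo common rotation, and if $\operatorname{err}\to0$ from Lebesgue-almost every initial state.

For $r\in\mathbb C$ with $|r|\le1$ and a function $g>0$, our rule is

$$e_{ij}=g(\theta_i)K_r(\theta_i,\theta_j),\qquad K_r(\theta,\theta')=\cos(\theta'-\theta)-\Re\big(\bar r\,e^{\mathrm i(\theta+\theta')}\big).\tag{2}$$

### 4.2 Graph and Target Parameters

**Expansion.** Let $J$ be the all-ones matrix, and put

$$W=\tfrac{N-1}{N}P+\tfrac1NI,\qquad \alpha=\|W-J/N\|.$$

The complete graph has $\alpha=0$. A $d$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $\Lambda$ has $\alpha\le\Lambda/d+1/N$.

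**Spread.** Let $r_2=\langle u^2\rangle$, $r_4=\langle u^4\rangle$, and

$$\gamma=\lambda_{\min}\begin{pmatrix}1&r_2&r_4\\ \bar r_2&1&r_2\\ \bar r_4&\bar r_2&1\end{pmatrix}.\tag{3}$$

This is the Gram matrix of $u^2,1,\bar u^2$. Hence $0\le\gamma\le1-|r_2|$. By the Vandermonde determinant, $\gamma>0$ exactly when the target has at least three distinct phases modulo $\pi$.

**Residual.** Put

$$\mu_i=2\sum_jW_{ij}K_r(\theta_i,\theta_j)e^{\mathrm i(\theta_j-\theta_i)},\qquad \eta=\|\mu-\langle\mu\rangle\|.$$

### 4.3 Convergence Guarantees

**Theorem 1.** *Let $N\ge2$, $N\ne4$, $\theta_i=2\pi(i-1)/N$ and $e_{ij}=g(\theta_i)\cos(\theta_j-\theta_i)$. Suppose that $G$ is regular, that $\alpha\le1/75$, and that $u^2$ is an eigenvector of its adjacency matrix, as it is for every circulant graph. Then the traveling wave is generated almost globally. Its nonzero Jacobian eigenvalues are real and at most $-\frac15\min_ig(\theta_i)$.*

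*The hypotheses hold for the complete graph, for some circulant graph of degree $O(\log N)$, and for some graph of degree $O(1)$ when $3\mid N$.*

**Theorem 2.** *Use rule (2), and suppose that $\gamma>0$ and $\alpha+|r-r_2|\le10^{-4}\gamma^5$. Every solution of (1) converges, in the frame rotating at $\omega_0$, to a phase-locked state $z_\infty$. For almost every initial state,*

$$\operatorname{err}(z_\infty)\le25\gamma^{-3}\eta,\qquad\text{where}\quad\eta\le4\alpha+2|r-r_2|.$$

*If $\eta=0$, the target is generated almost globally.*

**Corollary 1.** *A target can be generated almost globally on the complete graph by real weights if and only if its number of distinct phases modulo $\pi$ is not two. If that number is two, no real weights on any graph make it an asymptotically stable locked state modulo rotation.*

**Theorem 3.** *Let $G$ be $d$-regular with $N\ge3$, and let the $\theta_i$ be independent with law $\rho$.*

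*(a) Define $\gamma_\rho$ by (3) from the moments $\rho_2=\int e^{2\mathrm i\theta}d\rho$ and $\rho_4=\int e^{4\mathrm i\theta}d\rho$. Suppose that $\gamma_\rho>0$ and $\alpha\le10^{-5}\gamma_\rho^5$. With $e_{ij}=K_{\rho_2}(\theta_i,\theta_j)$ and independent uniform initial phases,*

$$\mathbb E\operatorname{err}(z_\infty)^2\le\kappa/d,$$

*where $\kappa$ depends only on $\gamma_\rho$.*

*(b) Let $\rho$ be uniform and $e_{ij}=A(\theta_i,\theta_j)$, where $A$ is real, bounded, measurable and not almost everywhere zero. There is $\kappa_A>0$, depending only on $A$, such that*

$$\mathbb E\min_{z\ \text{phase-locked}}\operatorname{err}(z)^2\ge\kappa_A/d.$$

For the uniform law on the circle, or on the $N$-point grid with $N\ge5$, we have $\rho_2=0$ and $\gamma_\rho=1$. The rule in (a) is then the cosine rule. It is rotation invariant, so fixing $\theta_1=0$ as in [1] changes nothing. All proofs are in the Supplementary Information.

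# Supplementary Information

We work in the rotating frame, so $\omega_0=0$.

## A Basic Formulas

### A.1 Second-order states

Let $C$ be real symmetric. A state $z=e^{\mathrm i\varphi}$ is *second-order* for $C$ if, for some $\lambda\in\mathbb R^N$,

$$Cz=\lambda z,\qquad \langle\lambda v^2\rangle\ge\langle C(vz),vz\rangle\quad\text{for all }v\in\mathbb R^N.\tag{A.1}$$

Taking $v$ supported on one node gives $\lambda_i\ge C_{ii}$.

**Lemma 1.** *Let $g_i>0$. Every solution of $\dot\varphi_i=g_i\sum_jC_{ij}\sin(\varphi_j-\varphi_i)$ converges to an equilibrium. For almost every initial state the limit is second-order for $C$.*

**Proof.** The system is the gradient ascent of $V=\frac N2\langle Cz,z\rangle$ in the metric $\sum_i d\varphi_i^2/g_i$. On a compact analytic Riemannian manifold, every gradient trajectory of an analytic function converges to a critical point [10]. Criticality means $Cz=\lambda z$ with $\lambda$ real. The Hessian form there is $N(\langle C(vz),vz\rangle-\langle\lambda v^2\rangle)$.

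If (A.1) fails at an equilibrium, the Jacobian $\operatorname{diag}(g)\nabla^2V$ has a positive eigenvalue. Apply the center-stable manifold theorem [11] to the time-one map. It gives a neighborhood such that all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover these equilibria. A solution converging to one of them meets one of the submanifolds at an integer time. The time-one map is a diffeomorphism, so these solutions start in a null set. ∎

### A.2 The coupling matrix

Assume $\gamma>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal U=\operatorname{span}_{\mathbb C}\{u,\bar u\}$. It is a real matrix. Put

$$B_{ij}=2W_{ij}K_r(\theta_i,\theta_j),\qquad\tau=1-|r_2|^2.$$

Then $B$ is real symmetric, $B_{ii}\ge0$ and $Bu=\mu u$. Diagonal entries do not affect the dynamics. Lemma 1 therefore applies to (1)–(2) with $C$ any positive multiple of $B$.

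**Lemma 2.** $\|B-\tau\Pi\|\le2(1+|r_2|)\alpha+2|r-r_2|$.

**Proof.** Let $U=\operatorname{diag}(u)$, and let $\circ$ denote the entrywise product. For any matrix $M$,

$$M\circ2K_r=UM\bar U+\bar UMU-\bar r\,UMU-r\,\bar UM\bar U.\tag{A.2}$$

Thus $(J/N)\circ2K_{r_2}$ is real symmetric, has range in $\mathcal U$, and maps $u$ to $\tau u$. It therefore equals $\tau\Pi$. Consequently,

$$B-\tau\Pi=(W-J/N)\circ2K_{r_2}+W\circ2(K_r-K_{r_2}).$$

Now apply (A.2) and $\|W\|\le1$. ∎

### A.3 The landscape estimate

Let $z$ be second-order, and write $h=\Pi z=pu+q\bar u$. Conjugating or rotating $z$ preserves (A.1) and the error. With the matrices held fixed, rotating $u$ preserves $\Pi$, $\gamma$, $|r_2|$, $|r_4|$, the relation $Bu=\mu u$ and the error. We may therefore assume $p\ge q\ge0$.

Write $u=c+\mathrm is$ and $z=x+\mathrm iy$ with real vectors $c,s,x,y$. Put $a=p+q$ and $b=p-q$. Then

$$h=ac+\mathrm i\,bs,\qquad a\ge b\ge0.$$

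Finally, set

$$w=z-h,\quad E=\|w\|,\quad Y=\|y\|^2,\quad D=\max\{|a^2-1|,|b^2-1|\}.$$

**Lemma 3.** *Let $\gamma>0$. Let $C$ be real symmetric with $C_{ii}\ge0$ and $\|C-\Pi\|\le\epsilon$, and let $z$ be second-order for $C$. Then:*

*(i) $D\le4.2\,E/\gamma$.*

*(ii) $Y^2\le\|\Pi y\|^2+2\epsilon Y$ and $E^2\le2b+6\epsilon$.*

*(iii) If $b>0$ and $t>0$, put $k=c/a+\mathrm is/b$ and $\xi=Cz/t-h$. Then*

$$E^2\le\Re\langle\xi,z-k\rangle+(b^{-2}+b^{-3})\|\xi\|^2.$$

**Proof.** (i) By the definition of $\gamma$,

$$1\ge\|h\|^2=\|pu^2+q\|^2\ge\gamma(p^2+q^2)\ge\gamma a^2/2.$$

Next, $|h|^2-1=(p^2+q^2-1)+pq(u^2+\bar u^2)$ and $D=|p^2+q^2-1|+2pq$. By Cauchy–Schwarz,

$$\big\||h|^2-1\big\|^2\ge\gamma\big((p^2+q^2-1)^2+2p^2q^2\big)\ge\gamma D^2/3.$$

Entrywise, $\big||h|^2-1\big|\le(1+a)|w|$, since $|z|=1$ and $|h|\le a$. Hence $D\le\sqrt3(1+\sqrt2)E/\gamma\le4.2E/\gamma$.

(ii) Condition (A.1) implies, for real $v$,

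$$\langle(\lambda+\epsilon)v^2\rangle\ge\|\Pi(vx)\|^2+\|\Pi(vy)\|^2.\tag{A.3}$$

Add the cases $v=yc$ and $v=ys$ to obtain

$$\langle(\lambda+\epsilon)y^2\rangle\ge\|\Pi(y^2u)\|^2\ge|\langle y^2u,u\rangle|^2=Y^2.$$

Since $C$ is real, $Cy=\lambda y$. Thus $\langle\lambda y^2\rangle\le\|\Pi y\|^2+\epsilon Y$, which proves the first claim. As $\|\Pi y\|\le b$, it follows that $Y\le b+2\epsilon$.

The same argument for $x$ gives $(1-Y)^2\le\|\Pi x\|^2+2\epsilon(1-Y)$. Add the two inequalities and use $\|h\|^2=1-E^2$. This gives $E^2\le2Y+2\epsilon\le2b+6\epsilon$.

(iii) Replace $\lambda$ by $\lambda/t$, so that $\lambda z=h+\xi$ and $\lambda\ge0$. Put $\sigma=\Re(z\bar k)$ and $\chi=\Re(\xi\bar k)$. Entrywise, $\Re(h\bar k)=1$ and $|k|\le1/b$. Therefore

$$\lambda\sigma=1+\chi,\qquad|\sigma|\le1/b,\qquad|\chi|\le|\xi|/b.$$

Since $k\in\mathcal U$ and $w\perp\mathcal U$, we have $\langle\sigma\rangle=1$. Also $\langle\lambda\rangle=1-E^2+\Re\langle\xi,z\rangle$. Expanding the product gives the identity

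$$\langle(1-\lambda)(1-\sigma)\rangle=E^2-\Re\langle\xi,z-k\rangle.\tag{A.4}$$

At a node with $\sigma\ge0$, the arithmetic–geometric mean inequality gives

$$(1-\lambda)(1-\sigma)\le(1-\sqrt{\lambda\sigma})^2\le(1-\lambda\sigma)^2=\chi^2.$$

At a node with $\sigma<0$ we have $\chi\le-1$, so

$$(1-\lambda)(1-\sigma)\le1-\sigma\le(1+1/b)\chi^2.$$

Averaging these bounds in (A.4) proves (iii). ∎

## B Proof of Theorem 1

For $N=2$, the difference $\psi=\varphi_2-\varphi_1$ obeys $\dot\psi=(g(0)+g(\pi))\sin\psi$, and the claims follow.

Now let $N=3$ or $N\ge5$. Then $r_2=r_4=0$ and $\gamma=1$. After any rotation of $u$,

$$\|c\|^2=\|s\|^2=\tfrac12,\qquad\|cs\|^2=\tfrac18.$$

By hypothesis $W\mathbf 1=\mathbf 1$ and $Wu^2=\beta u^2$ for some real $\beta$. Since $\langle u^2\rangle=0$, we have $|\beta|\le\alpha$. Equation (A.2) gives $Bu=(1+\beta)u$, and Lemma 2 gives $\|B-\Pi\|\le2\alpha$. Thus

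$$C:=\frac{B}{1+\beta}=\Pi+R,\qquad R\Pi=\Pi R=0,\qquad\|R\|\le\frac{2\alpha}{1-\alpha}\le\epsilon:=\frac1{37}.$$

Let $z$ be second-order for $C$, normalized as in Section A.3.

**(A) Lower bound on $b$.** Put $m=2\langle x^2s^2\rangle$. Then

$$Y\ge\langle y^2s^2\rangle=\frac{1-m}2,\qquad\|x\|^2\le\frac{1+m}2.$$

Apply (A.3) with $v=xs$. Since $\|v\|^2=m/2$ and $\|\Pi(x^2s)\|^2\ge m^2/2$,

$$\tfrac12m(m-\epsilon)\le\langle\lambda x^2s^2\rangle\le\|\lambda xs\|\sqrt{m/2}.$$

We have $\lambda x=ac+R(x-ac)$ and $\|x\|^2=a^2/2+\|x-ac\|^2$. Hence

$$\|\lambda xs\|\le\frac a{\sqrt8}+\epsilon\|x-ac\|\le\sqrt{\tfrac14+\epsilon^2}\,\|x\|.$$

If $m\ge\epsilon$, these bounds combine to give

$$\frac{m(m-\epsilon)^2}{1+m}\le\frac14+\epsilon^2<0.251.$$

The left side is increasing for $m\ge\epsilon$ and exceeds $0.256$ at $m=0.79$. So $m<0.79$ and $Y>0.105$. By Lemma 3(ii),

$$b^2/2=\|\Pi y\|^2\ge Y(Y-2\epsilon)>0.105\cdot0.05.$$

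Therefore $b>1/10$.

**(B) Exclusion of other second-order states.** Apply Lemma 3(iii) with $t=1$. Here $\xi=Rw$ is orthogonal to $\mathcal U$, so $\langle\xi,z-k\rangle=\langle Rw,w\rangle$. It follows that

$$E^2\le(\epsilon+1100\epsilon^2)E^2=\frac{1137}{1369}E^2.$$

Thus $E=0$. Lemma 3(i) gives $a=b=1$, so $z=u$. By Lemma 1, almost every solution converges to a rotation of $u$ or $\bar u$.

**(C) Stability of the wave.** The Jacobian at $u$ is $-\operatorname{diag}(g(\theta_i))L$, where $L$ is symmetric, $L\mathbf 1=0$ and

$$\langle Lv,v\rangle=\frac{N}{2(N-1)}\Big((1+\beta)\|v\|^2-\langle B(vu),vu\rangle\Big).$$

For real $v$ of mean zero, $r_4=0$ gives $\|\Pi(vu)\|^2=|\langle vu^2\rangle|^2\le\frac12\|v\|^2$. Hence

$$\langle Lv,v\rangle\ge\tfrac12(\tfrac12-3\alpha)\|v\|^2\ge\tfrac15\|v\|^2.$$

The negative Jacobian has the same eigenvalues as $L^{1/2}\operatorname{diag}(g(\theta_i))L^{1/2}$. This matrix dominates $(\min_ig(\theta_i))L$, which proves stability and the rate.

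**(D) Existence of sparse graphs.** The complete graph is circulant with $\alpha=0$, so it suffices to treat large $N$.

For logarithmic degree, put $M=\lfloor(N-1)/2\rfloor$ and $n=\lceil4\cdot10^4\ln N\rceil$. Choose a uniform $n$-element subset $S$ of $\{1,\dots,M\}$, and join $i$ to $i\pm\ell$ modulo $N$ for $\ell\in S$. The nontrivial eigenvalues of $P$ are

$$\frac1n\sum_{\ell\in S}\cos\frac{2\pi\nu\ell}N,\qquad1\le\nu<N.$$

Each has expectation of modulus at most $1/M$. Hoeffding's inequality, which also holds for sampling without replacement [12], bounds the probability of a deviation above $1/100$ by $2e^{-n/20000}\le2/N^2$. With probability at least $1-2/N$, therefore, $\alpha\le1/100+1/M+1/N\le1/75$. The degree is $2n$.

For bounded degree, let $N=3M$ and $d_0=50{,}000$. By Friedman's theorem [13], for all large $M$ there is a simple $d_0$-regular graph $H$ on $\mathbb Z_M$ whose nontrivial eigenvalues have modulus at most $2\sqrt{d_0-1}+1<d_0/100$. Join $i$ and $j$ when their residues modulo $M$ are adjacent in $H$.

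The resulting graph has degree $3d_0$. Its normalized spectrum is that of $H$ together with zeros, so $\alpha\le1/100+1/N\le1/75$. Finally $Pu^2=0$, because $u_j^2+u_{j+M}^2+u_{j+2M}^2=0$. ∎

## C Proof of Theorem 2

Put $C=B/\tau$. Lemma 2 and $\gamma\le1-|r_2|$ give

$$\|C-\Pi\|\le\frac{2(\alpha+|r-r_2|)}\gamma\le\epsilon:=\frac{\gamma^4}{5000}.$$

Lemma 2 also gives $\eta\le\|Bu-\tau u\|\le4\alpha+2|r-r_2|$. By Lemma 1, it suffices to bound the error of a second-order state $z$, normalized as in Section A.3.

**(A) Lower bound on $b$.** Suppose that $b\le\gamma^2/40$. Lemma 3(ii) gives $E^2\le0.0512\gamma^2$, so $E<0.23\gamma$. Then Lemma 3(i) gives $D<0.97$, whereas $D\ge1-b^2>0.99$. Hence $b>\gamma^2/40$.

**(B) Coarse localization.** Entrywise, $|h-k|\le D/b$. By Lemma 3(i), $\|z-k\|\le(1+4.2/(\gamma b))E$. Solving the quadratic inequality in Lemma 3(iii) gives, for every $t>0$,

$$E\le\Gamma\|\xi\|,\qquad\Gamma=1+\frac{4.2}{\gamma b}+\sqrt{b^{-2}+b^{-3}}.\tag{C.1}$$

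By (A), $\Gamma\le426\gamma^{-3}$. For $t=1$ we have $\|\xi\|\le\epsilon$, so $E\le0.0852\gamma$ and $D<0.36$. Thus $b>0.8$ and $a<1.17$. This improves the bound on $\Gamma$ to $8.125/\gamma$.

**(C) Error bound.** Now take $t=\langle Cu,u\rangle\ge1-\epsilon$. Then

$$\|(C-t)\bar u\|=\|(C-t)u\|=\eta/\tau\le\eta/\gamma.$$

Since $t\xi=(C-t)h+Cw$ and $\Pi w=0$, we have $t\|\xi\|\le a\eta/\gamma+\epsilon E$. Substituting in (C.1) gives

$$(t-\Gamma\epsilon)E\le\Gamma a\eta/\gamma.$$

Here $t-\Gamma\epsilon>0.998$, so $E\le9.6\,\eta/\gamma^2$. Entrywise, $|h-u|\le D/1.8\le7E/(3\gamma)$. As $w\perp h-u$,

$$\operatorname{err}(z)\le\sqrt{E^2+\|h-u\|^2}\le\frac{\sqrt{58}}{3}\,\frac E\gamma\le25\gamma^{-3}\eta.$$

**(D) Stability when $\eta=0$.** In this case $Cu=tu$, so the target is an equilibrium. The matrix $t-C$ vanishes on $\mathcal U$ and is at least $1-2\epsilon$ on $\mathcal U^\perp$. The Hessian at $u$ is therefore negative semidefinite, and it vanishes on a real vector $v$ only if $vu\in\mathcal U$.

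Such a vector has the form $v=p'+q'\bar u^2$. Since $v=\bar v$ and $u^2,1,\bar u^2$ are linearly independent, $q'=0$. Only common rotation is neutral, which proves exponential stability modulo rotation. ∎

## D Proof of Corollary 1

**At least three phases modulo $\pi$.** Take $r=r_2$ on the complete graph. Then $\gamma>0$ and $\alpha=\eta=0$, and Theorem 2 applies.

**One phase modulo $\pi$.** Take $e_{ij}=\cos(\theta_j-\theta_i)=\pm1$. In the variables $\varphi_i-\theta_i$ this is the classical all-to-all attractive model, whose in-phase state is exponentially stable modulo rotation. For $C=J/N$, a second-order state has $\lambda_iz_i=\langle z\rangle$ with $\lambda_i\ge1/N$, so it is in phase. Lemma 1 completes this case.

**Two phases modulo $\pi$.** Let the classes differ by $\psi_0\notin\pi\mathbb Z$, and rotate the second class by $\psi$. Sine terms within a class remain zero. Every sine term between the classes is multiplied by the same factor $\sin(\psi_0+\psi)/\sin\psi_0$.

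If the target is phase-locked, all these states are therefore phase-locked. They accumulate at the target and are distinct from it modulo rotation, so the target is not asymptotically stable. ∎

The last case includes the traveling wave at $N=4$. For circulant weights, the corresponding zero eigenvalue appears in [3, Proposition 2(d)].

## E Proof of Theorem 3

**(A) Upper bound.** Put $r=\rho_2$. Conditional on $\theta_i$, the variables $2K_r(\theta_i,\theta_j)u_j\bar u_i$ with $j\ne i$ are independent. They have mean $1-|r|^2$ and modulus at most $4$. The diagonal term has weight $1/N$ and lies in $[0,4]$. Hence

$$\mathbb E\eta^2\le\mathbb E\|\mu-(1-|r|^2)\|^2\le\frac{16}d+\frac{16}{N^2}\le\frac{32}d.$$

By Chebyshev's inequality, both $|r_2-\rho_2|$ and $|r_4-\rho_4|$ are at most $10^{-5}\gamma_\rho^5$, except with probability at most $2\cdot10^{10}\gamma_\rho^{-10}/N$.

When both bounds hold, the matrix (3) is within $2\cdot10^{-5}\gamma_\rho^5$ of its expectation in operator norm. Then $\gamma\ge0.99\gamma_\rho$, and Theorem 2 applies. Otherwise we use $\operatorname{err}^2\le2$. Since $d<N$, this proves (a).

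**(B) Lower bound.** Let $|A|\le M$, and put

$$F_i(\varphi)=\frac1d\sum_{j\sim i}A(\theta_i,\theta_j)\sin(\varphi_j-\varphi_i),\qquad S=\|F(\theta)-\langle F(\theta)\rangle\|.$$

Replacing $\theta$ by $\varphi$ changes each sine by at most $|z_i-u_i|+|z_j-u_j|$. Thus $\|F(\varphi)-F(\theta)\|\le2M\|z-u\|$. At a locked state $F$ is a constant vector, and the locked states are invariant under rotation and conjugation. Every locked state therefore satisfies $S\le2M\operatorname{err}(z)$. It remains to bound $\mathbb ES^2$ from below.

Decompose

$$A(\theta,\theta')\sin(\theta'-\theta)=f(\theta)+\tilde f(\theta')+H(\theta,\theta'),$$

where $H$ has mean zero in each variable separately.

Suppose first that $H\ne0$ in $L^2$. The $H$-terms of an edge $\{i,j\}$ contribute to $F(\theta)$ a vector with the two entries $H(\theta_i,\theta_j)/d$ and $H(\theta_j,\theta_i)/d$. Subtracting its mean retains at least a fraction $1-2/N\ge1/3$ of its squared norm. The terms of distinct edges are uncorrelated with each other and with every function of one phase. Summing over the $Nd/2$ edges gives

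$$\mathbb ES^2\ge\frac{\|H\|_{L^2}^2}{3d}.$$

Suppose instead that $H=0$. Then $\|f+\tilde f(\cdot+\psi)\|_{L^2}\le M|\psi|$ for almost every $\psi$. Continuity of translation in $L^2$ gives $\tilde f=-f$. Since $A$ is not almost everywhere zero, $f$ is nonconstant.

In this case $F_i(\theta)=f(\theta_i)-d^{-1}\sum_{j\sim i}f(\theta_j)$, so $\langle F(\theta)\rangle=0$ and

$$\mathbb ES^2=(1+1/d)\operatorname{Var}f\ge\frac{\operatorname{Var}f}{d}.$$

Both cases give (b). ∎
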